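# The Failure Probability of History PCA: Equal Weights and Optimal Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

History PCA merges each block of a data stream with a low-rank summary of the past, and gives all blocks the same weight. We ask how small its probability of missing the top eigenvector can be. The data are i.i.d. Gaussian, with a fixed covariance matrix whose eigenvalues are $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$. The block size $B$ and the target accuracy are fixed, and the number $n$ of blocks grows.

With equal weights, a converged inner loop and $k<d$ stored directions, the failure probability lies between $n^{-k(\lambda_1/\lambda_{k+1}-1)-o(1)}$ and $n^{-k(\lambda_1/\lambda_2-1)+o(1)}$. The exponents agree for $k=1$, and for every $k$ in the single-spike model.

The rank-one version with one inner iteration is Oja's algorithm. For this version we optimize over all deterministic, uniformly bounded step-size schedules. The smallest failure probability is
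$$\exp\Big(-(1+o(1))(\lambda_1-\lambda_2)\sqrt{2nB/(\lambda_1\lambda_2)}\Big).$$
Confidence $1-\delta$ therefore costs order $\log^2(1/\delta)$ samples under the best schedule, while batch PCA needs only $O(\log(1/\delta))$.

## 1 Introduction

Principal component analysis (PCA) estimates the leading eigenvectors of a covariance matrix. When neither the data nor the $d\times d$ sample covariance matrix fits in memory, one uses a streaming algorithm that keeps a few vectors and reads each sample once. Such an algorithm cannot be rerun on the same data, so the chance that a single run fails matters.

Yang, Hsieh and Wang [1] proposed History PCA for this setting. It combines the current block with a low-rank summary of the earlier ones, and avoids step-size tuning by weighting all blocks equally. For rank one and one inner iteration, they state an $O(1/n)$ error bound with probability $1-\delta$. In their proof the bound carries a factor $\log(1/\delta)/\delta^2$, whereas the error of batch PCA depends logarithmically on $1/\delta$. Is the polynomial dependence real? If so, can another weighting of the history remove it?

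We show that it is real, and that reweighting the analyzed algorithm closes only part of the gap. Specifically:

- With equal weights, the algorithm analyzed in [1] fails with probability at least $c\,n^{-(\lambda_1-\lambda_2)}$ on every distribution with finite eighth moments (Proposition 1).
- On Gaussian data, its best failure probability over all deterministic bounded step sizes is $\exp(-\Theta(\sqrt n))$. We find the exact constant and a schedule that attains it (Theorem 1). The lower bound allows non-monotone schedules that depend on the horizon and on the spectrum.
- On Gaussian data, running the inner loop to convergence and storing $k<d$ directions with their eigenvalues still gives a polynomial failure probability under equal weights. In the single-spike model, each stored direction adds exactly $\lambda_1/\lambda_2-1$ to the exponent, and the block size adds nothing (Theorem 2).

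All results are for fixed dimension and $n\to\infty$.

We first review earlier work and fix the setting. We then state the results and the lemmas behind them. The proofs are in the appendix.

## 2 Related Work

### 2.1 Non-streaming PCA Algorithms

For Gaussian data in fixed dimension, the sample covariance matrix deviates from its mean by a fixed amount with exponentially small probability [2]. By the Davis–Kahan theorem, batch PCA fails with probability at most $Ce^{-cn}$. Information-theoretic lower bounds, such as those in [3, 4], also apply to batch PCA. They cannot separate it from a streaming method.

### 2.2 Streaming PCA Algorithms

The global analyses of Oja's algorithm [5] in [3, 6, 7, 8] need an initial phase whose length is polynomial in $1/\delta$. A logarithmic dependence is obtained by aggregating $O(\log(1/\delta))$ independent runs [7]. Theorem 1 shows that on Gaussian data a single run can achieve $\log^2(1/\delta)$, and that no bounded deterministic schedule does better. We know of no earlier lower bound beyond $\log(1/\delta)$ that covers arbitrary schedules. Dey [9] determines a different logarithmic loss, the $d\log d$ threshold of constant-step Oja as $d\to\infty$.

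With a converged inner loop, rank-$k$ History PCA is the incremental truncated SVD. That method can converge to a wrong answer on discrete distributions [10], and it has guarantees when the spectral gap is large [11]. Theorem 2 concerns the probability of a wrong answer on Gaussian data, for any positive gap.

### 2.3 Escape from Saddle Points

Stochastic approximation with nondegenerate noise avoids saddle points almost surely [12]. For diffusions with small noise, the time spent near an unstable equilibrium is studied in [13, 14]. We borrow from this work the idea that lingering near a saddle is paid for at its expansion rate. Our route to the saddle follows the reversed drift, as in Freidlin–Wentzell theory [15]. Optimizing a failure exponent over schedules has a precedent in simulated annealing [16]. Treating Oja's algorithm as a matrix product applied to a random vector comes from [7] and is also used in [1].

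## 3 Problem Setting and Background

The samples are i.i.d. in $\mathbb R^d$, $d\ge2$, with mean zero and covariance $\Sigma$. Its eigenvalues are $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$, with eigenvectors $v_1,\dots,v_d$. Except in Proposition 1 and Lemma 2, the samples are Gaussian and $\lambda_d>0$. Block $t$ is a $B\times d$ matrix $X_t$, and $A_t=X_t^\top X_t/B$. Put
$$\Delta=\lambda_1-\lambda_2,\qquad V=\frac1{\lambda_2}-\frac1{\lambda_1},\qquad L_n=\sqrt{2nBV\Delta}=\Delta\sqrt{\frac{2nB}{\lambda_1\lambda_2}}.$$
Fix $\varepsilon\in(0,1)$. An estimate $w$ *fails* if $\sin^2(w,v_1)>\varepsilon$.

**Rank one, one inner iteration.** Algorithm 1 of [1] applies a power step to $(1-\alpha_t)w_{t-1}w_{t-1}^\top+\alpha_tA_t$, starting from $w_{t-1}$. With $\eta_t=\alpha_t/(1-\alpha_t)$, this is
$$w_t=\frac{(I+\eta_tA_t)w_{t-1}}{\|(I+\eta_tA_t)w_{t-1}\|},\qquad w_0\text{ uniform on the sphere}.\tag{1}$$
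The equal weights of [1] give $\eta_1=1$ and $\eta_t=1/(t-1)$ for $t\ge2$. Reweighting the history and rescaling the data both amount to changing $(\eta_t)$. We allow all deterministic $\eta_t\in[0,\bar\eta]$, where $\bar\eta>0$ is any fixed constant.

**Rank $k$, converged inner loop.** Let $[\,\cdot\,]_k$ keep the $k$ leading eigenpairs of a positive semidefinite matrix, breaking ties arbitrarily. Algorithm 2 of [1] computes
$$M_1=[I+A_1]_k,\qquad M_t=\Big[\tfrac{t-1}{t}M_{t-1}+\tfrac1tA_t\Big]_k.\tag{2}$$
Its estimate of $v_1$ is the top eigenvector of $M_n$.

Constants $c,C>0$ may depend on the data distribution, $B$, $k$, $\varepsilon$, $\bar\eta$ and parameters fixed within a proof. They never depend on $n$ or on the schedule. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

## 4 Main Results

### 4.1 Rank-1 History PCA with equal weights

**Proposition 1.** *Suppose the samples have finite eighth moments. Then (1), with $\eta_1=1$ and $\eta_t=1/(t-1)$, fails at time $n$ with probability at least $c\,n^{-\Delta}$.*

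This covers the bounded data assumed in [1]. Rescaling the data changes $\Delta$, but no fixed rescaling gives a sample bound polynomial in $\log(1/\delta)$.

### 4.2 Choosing the weights optimally

**Theorem 1.** *For Gaussian data, let $\pi_n^*$ be the infimum of the failure probability of $w_n$ in (1) over all $(\eta_1,\dots,\eta_n)\in[0,\bar\eta]^n$. Then*
$$\pi_n^*=\exp\big(-(1+o(1))L_n\big).$$
*The exponent is attained by taking*
$$\eta_t=\min\Big\{\bar\eta,\sqrt{B/(2\lambda_1\lambda_2t)}\Big\}\quad\text{for }t\le n-\lceil n^{4/5}\rceil,\qquad \eta_t=n^{-3/4}\quad\text{afterwards}.\tag{3}$$

Equivalently, as $\delta\to0$, the number of samples needed for confidence $1-\delta$ is
$$nB=(1+o(1))\,\frac{\lambda_1\lambda_2}{2(\lambda_1-\lambda_2)^2}\,\log^2\frac1\delta .$$
The leading term does not depend on $d$, $B$, $\varepsilon$ or $\lambda_3,\dots,\lambda_d$. In terms of the history, the first phase of (3) gives block $t$ a weight $\exp(\Theta(\sqrt t))$.

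### 4.3 Extending to rank-$k$ History PCA

**Theorem 2.** *For Gaussian data and $1\le k<d$, the failure probability $\pi_n$ of (2) satisfies*
$$n^{-k(\lambda_1/\lambda_{k+1}-1)-o(1)}\le\pi_n\le n^{-k(\lambda_1/\lambda_2-1)+o(1)}.$$
*The lower bound also holds for the event that every nonzero vector in the range of $M_n$ fails.*

For $k=1$ the exponent is $\lambda_1/\lambda_2-1$. In particular, the mean squared error is not $O(1/n)$ when $\lambda_1<2\lambda_2$.

For $\Sigma=v_1v_1^\top+\sigma^2I$ the exponent is $k/\sigma^2$. The rank-one simulations in [1] use $\sigma=0.1,\,0.5,\,0.8$, which give the favorable exponents $100$, $4$ and about $1.56$. For $k=1$ and $\lambda_1/\lambda_2=1.1$, the exponent is only $0.1$.

### 4.4 Theoretical Analysis

The idea behind Theorem 1 is that a run can fail in two stages. Near some time $\tau$, atypical data carry the iterate from $v_1$ to $v_2$, with probability about $\exp(-BV/\eta_\tau)$. The iterate then stays there, with probability about $\exp(-\Delta\sum_{t>\tau}\eta_t)$. Large steps make the first stage likely, and small steps make the second likely. Schedule (3) makes the total exponent about $L_n$ for every $\tau$ in its first phase.

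Four lemmas turn this into a lower bound for arbitrary schedules. We identify a vector with the line it spans. For a unit vector $w$, we use the chart
$$\mathcal B(w,R)=\{w+\xi:\ \xi\perp w,\ \|\xi\|\le R\},$$
with $(d-1)$-dimensional volume. For an invertible matrix $F$, let $r(F)=\sigma_2(F)/\sigma_1(F)$ be the ratio of its two largest singular values.

The first two lemmas bound the probability of staying.

**Lemma 1.** *If the hyperplane $\{z:v_1^\top Fz=0\}$ meets $\mathcal B(w,R/2)$, then the set of $z\in\mathcal B(w,R)$ for which $Fz$ fails has volume at least $c_R\,r(F)$.*

**Lemma 2.** *Suppose the samples have finite eighth moments. Let $F$ be the product of the matrices $I+\eta_tA_t$ over an interval of times. Then, with sums over that interval,*
$$\mathbb E\,r(F)\ge c\exp\Big(-\Delta\sum\eta_t-C\sum\eta_t^2\Big).$$

The next two bound the probability of reaching the saddle.

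**Lemma 3.** *After one step of size $\eta\in(0,\bar\eta]$ from $w$, the iterate has density at least $c_R\exp(-C(R+R^2)/\eta)$ on $\mathcal B(w,R)$. The constant $C$ does not depend on $R$.*

**Lemma 4.** *For every $\gamma>0$ there are $\ell>0$, numbers $\kappa_1,\dots,\kappa_J\ge0$ with $\ell\sum_i\kappa_i\le V+\gamma$, and a compact set $\mathcal K$ of positive definite matrices with the following property. For all nonzero $w,u\in\mathbb R^d$ there are $\Sigma_1,\dots,\Sigma_J\in\mathcal K$ such that*
$$\mathrm{KL}\big(N(0,\Sigma_i)\,\|\,N(0,\Sigma)\big)\le\kappa_i,\qquad u^\top e^{\ell\Sigma_J}\cdots e^{\ell\Sigma_1}w=0.$$

The upper bound in Theorem 1 uses an exponential Lyapunov function. Update (2) is nonlinear, so the matrix product is not available for Theorem 2. Instead we build an exponential of $v_1^\top M_tv_1$ that is a supermartingale for one choice of parameters and a submartingale for another.

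## 5 Conclusions

Equal weights limit both versions of History PCA studied here to a polynomially small failure probability. For the version analyzed in [1], the best deterministic bounded steps give $\exp(-(1+o(1))L_n)$ on Gaussian data, which is still far from the exponential rate of batch PCA.

We have not treated data-dependent steps, a finite number $m\ge2$ of inner iterations, or unequal weights in (2). We also leave open the exact exponent in Theorem 2 when $\lambda_2>\lambda_{k+1}$.

## A Proofs of Lemmas 1–4 and Proposition 1

**Proof of Lemma 1.** Call the hyperplane $H$, and pick $z_0\in H\cap\mathcal B(w,R/2)$. Choose $\rho=\rho(R)$ so that every point within $2\rho$ of $z_0$ is a multiple, by a factor in $[1/2,2]$, of a point of $\mathcal B(w,R)$. Failure is scale invariant. It therefore suffices to find failing points of $d$-dimensional volume $c_R\,r(F)$ within $2\rho$ of $z_0$.

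By Courant–Fischer, the restriction of $F$ to $H$ has norm at least $\sigma_2$. If $e\in H$ is its top right singular vector, then $\|Fz\|\ge\sigma_2|e^\top z|$ on $H$. The points $z\in H$ with $\|z-z_0\|\le\rho$ and $|e^\top z|\ge\rho/2$ have $(d-1)$-volume at least $c\rho^{d-1}$. For these points, $Fz\perp v_1$ and $\|Fz\|\ge\rho\sigma_2/2$.

Moving $z$ normally to $H$ by at most $c'\rho\,r(F)$ changes $Fz$ by at most $c'\rho\sigma_2$. The result still fails if $c'=c'(\varepsilon)$ is small. ∎

**Proof of Lemma 2.** Let $s=\sum\eta_t$ and $q=\sum\eta_t^2$. Put $Y=\sigma_1\sigma_2=\|\wedge^2F\|$ and $Z=\sigma_1^2=\|F\otimes F\|$.

The matrix $\mathbb E\wedge^2(I+\eta A_t)$ is diagonal in the basis $v_i\wedge v_j$, with entries $1+\eta(\lambda_i+\lambda_j)+\eta^2(1-1/B)\lambda_i\lambda_j$. By independence,
$$\mathbb EY\ge\|\mathbb E\wedge^2F\|\ge e^{(\lambda_1+\lambda_2)s-Cq}.$$
Independent symmetric matrices $T_t$ of fixed size satisfy $\mathbb E\|\prod T_t\|_F^2\le C\prod\|\mathbb ET_t^2\|$. Apply this to the exterior square and the tensor square of $I+\eta_tA_t$, and expand in $\eta_t$:
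$$\mathbb EY^2\le Ce^{2(\lambda_1+\lambda_2)s+Cq},\qquad \mathbb EZ^2\le Ce^{4\lambda_1s+Cq}.$$
Two uses of Cauchy–Schwarz give $(\mathbb EY)^2\le\mathbb E[Y/Z]\,(\mathbb EY^2\,\mathbb EZ^2)^{1/2}$. Since $Y/Z=r(F)$, the claim follows. ∎

**Proof of Proposition 1.** Condition on the product $F$ of all $n$ updates. Choose a unit vector $w$ with $v_1^\top Fw=0$. The initial line has density at least $c$ on $\mathcal B(w,1)$. By Lemma 1, the failure probability is at least $c\,\mathbb E\,r(F)$. Now use Lemma 2 with $\sum\eta_t=\log n+O(1)$ and $\sum\eta_t^2=O(1)$. ∎

**Proof of Lemma 3.** Write $A=X^\top X/B$ and $h=w^\top Aw$. The new iterate has chart coordinate
$$\xi=\frac{\eta(I-ww^\top)Aw}{1+\eta h}.$$
Let $\rho=\min(R,1)$. Since $h$ is a scaled $\chi^2_B$ variable, the event $\eta h\in[\rho,2\rho]$ has probability at least $c_Re^{-C\rho/\eta}$.

Condition on a value of $Xw$ in this event. Then $\xi$ is Gaussian on $w^\perp$, with mean $O(\rho)$ and covariance between $c\eta\rho I$ and $C\eta\rho I$. Its density on $\|\xi\|\le R$ is at least $c\exp(-CR^2/(\eta\rho))$. Finally, $\rho\le R$ and $R^2/\rho\le R+R^2$. ∎

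**Proof of Lemma 4.** We first construct covariances that reverse the sign of the $v_1$ coordinate. Let
$$e=v_1\cos\varphi+v_2\sin\varphi,\qquad e'=de/d\varphi,\qquad q=\Delta\sin\varphi\cos\varphi.$$
Then $e^\top\Sigma e'=-q$ and $e^\top\Sigma^{-1}e'=q/(\lambda_1\lambda_2)$. For small $a>0$, set
$$\Sigma(\varphi)=\Sigma+(2q+a)(ee'^\top+e'e^\top).$$
Under $\dot z=\Sigma(\varphi)z$, a vector in direction $e$ stays in the $(v_1,v_2)$ plane and turns at angular speed $q+a$. On this plane, $\Sigma(\varphi)$ has determinant $\lambda_1\lambda_2-a(2q+a)>0$. For $0\le\varphi\le\pi/2$, its Gaussian divergence from $\Sigma$ is
$$\frac{(2q+a)q}{\lambda_1\lambda_2}-\frac12\log\Big(1-\frac{a(2q+a)}{\lambda_1\lambda_2}\Big)\le\frac{(2q+a)(q+a)}{\lambda_1\lambda_2}.$$
Let $\dot\varphi=q+a$, starting from $0$. Until $\varphi=\pi/2$, the time integral of the divergence is at most
$$\int_0^{\pi/2}\frac{2q+a}{\lambda_1\lambda_2}\,d\varphi=V+O(a).$$
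Continue slightly past $\pi/2$, and discretize time with a small mesh $\ell$ such that $1/\ell$ is an integer. We obtain matrices $\Sigma_i'$ whose divergences sum to at most $(V+\gamma/2)/\ell$. The ordered product $K_1$ of the $e^{\ell\Sigma_i'}$ has $v_1^\top K_1v_1<0$.

For $s\in[0,1]$, define $K_s$ by using $(1-s)\Sigma+s\Sigma_i'$ in place of $\Sigma_i'$. By convexity, no divergence increases. Also $v_1^\top K_0v_1>0$. Hence, if $w$ and $u$ lie in a fixed narrow cone around $\pm v_1$, then $u^\top K_sw=0$ for some $s$.

It remains to bring arbitrary vectors into that cone. Let $\mathcal N$ be the compact set of covariances with divergence at most $\gamma/4$. Their exponentials contain an open set of symmetric matrices, so $\max_{\Sigma'\in\mathcal N}|v_1^\top e^{\Sigma'}w|>0$ for each unit $w$. By compactness, this maximum is bounded below.

There is thus an integer $T$ such that, for each $w$, some $\Sigma_w\in\mathcal N$ puts $e^{T\Sigma}e^{\Sigma_w}w$ in the cone. For a suitable $s$,
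$$u^\top e^{\Sigma_u}e^{T\Sigma}K_s\,e^{T\Sigma}e^{\Sigma_w}w=0.$$
Split all factors into pieces of duration $\ell$. The two outer factors add at most $\gamma/2$ to the cost. ∎

## B Proof of the Lower Bound in Theorem 1

Fix a schedule, let $\pi$ be its failure probability, and write $L=L_n$. Fix a small $\gamma>0$ and the objects of Lemma 4. We show that $-\log\pi\le(1+O(\gamma))L$ for large $n$, uniformly in the schedule.

The *mass* of a set of times is the sum of their step sizes. Let $s_t$ be the mass of $(t,n]$, and let $F_t$ be the product of the updates in $(t,n]$. Call $t$ *big* if $\eta_t>n^{-1/4}$.

Fix a large constant $s^*$. Let $\tau_0$ be the last big time that is separated from an earlier big time by mass at most $s^*$. Set $\tau_0=0$ if there is none. For $t\ge\tau_0$, the interval $(t,n]$ has at most $1+s_t/s^*$ big times, so
$$\sum_{i>t}\eta_i^2\le n^{-1/4}s_t+\bar\eta^2(1+s_t/s^*).$$
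For large $s^*$ and $n$, Lemma 2 gives
$$\mathbb E\,r(F_t)\ge c\,e^{-(\Delta+\gamma)s_t}\qquad(t\ge\tau_0).\tag{4}$$

**Case 1: $s_{\tau_0}\le L/\Delta$.** If $\tau_0=0$, argue as in Proposition 1 and use (4).

Otherwise let $\tau'<\tau_0$ be the earlier big time, and let $K$ be the product of the updates strictly between the two. We have $\|K^{-1}\|\le1$. By Markov's inequality applied to $\sum\eta_t\|A_t\|$, we have $\|K\|\le e^{Cs^*}$ with probability at least $1/2$. Condition on such a $K$, on $w_{\tau'-1}$ and on $F_{\tau_0}$. Put $u=F_{\tau_0}^\top v_1$.

For at least half of the points $z\in\mathcal B(w_{\tau'-1},1)$, the line of $Kz$ makes an angle at least $c$ with the line of $u$. By Lemma 3 at time $\tau'$, the iterate $w_{\tau_0-1}$ makes such an angle with probability at least $ce^{-Cn^{1/4}}$. In that event, $u^\perp$ meets $\mathcal B(w_{\tau_0-1},R/2)$ for a constant $R$. Lemma 3 at time $\tau_0$ and Lemma 1 now give
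$$\pi\ge ce^{-Cn^{1/4}}\,\mathbb E\,r(F_{\tau_0}).$$
By (4), $-\log\pi\le(1+O(\gamma))L$.

**Case 2: $s_{\tau_0}>L/\Delta$.** Going backwards from $n$, cut the times into windows $W_1,W_2,\dots$. Each window is the shortest run with mass at least $\ell$. A window with no big time has mass in $[\ell,\ell+n^{-1/4}]$, and every window has mass at most $\ell+\bar\eta$.

Let $n_j=|W_j|$, and let $m_j$ be the mass of the first $j$ windows. As long as they lie after $\tau_0$,
$$m_j\le j(\ell+n^{-1/4})+\bar\eta(1+m_j/s^*),$$
and hence $m_j\le(1+\gamma)j\ell+2\bar\eta$. Put $j_*=\lfloor(1-2\gamma)L/(\Delta\ell)\rfloor$. By induction, the first $j_*+J+1$ windows exist and lie after $\tau_0$.

Call $j\in\{1,\dots,j_*\}$ *admissible* if $W_{j+1},\dots,W_{j+J+1}$ contain no big time. Each big time excludes at most $J+1$ indices. For large $s^*$, at least $(1-\gamma)j_*$ indices are therefore admissible. We claim that each of them satisfies
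$$-\log\pi\le(1+o(1))B\sum_{i=1}^J\kappa_i\,n_{j+J+1-i}+\frac{\gamma\,n_{j+J+1}}{\ell}+(\Delta+\gamma)m_j+C.\tag{5}$$

Let $\tau$ be the time of the largest step in $W_{j+J+1}$, so that $\eta_\tau\ge\ell/n_{j+J+1}$. Let $\ell'\le\ell+n^{-1/4}$ be the mass of that window after $\tau$. Let $K$ be the product of the updates from $\tau+1$ to the end of $W_{j+1}$, and let $F$ be the product of all later updates.

Condition on $w=w_{\tau-1}$ and on $F$, and put $u=F^\top v_1/\|F^\top v_1\|$. Lemma 4, applied to $e^{\ell'\Sigma}w$ and $u$, gives
$$u^\top K_*w=0,\qquad K_*=e^{\ell\Sigma_J}\cdots e^{\ell\Sigma_1}e^{\ell'\Sigma}.$$
Let $\mathbb Q$ be the law under which the samples in $W_{j+J+1-i}$ have covariance $\Sigma_i$, for $1\le i\le J$. The steps in $K$ have bounded total mass and size at most $n^{-1/4}$. Thus $\mathbb E_{\mathbb Q}K=K_*+O(n^{-1/4})$. Expanding $K-\mathbb E_{\mathbb Q}K$ into martingale differences gives
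$$\mathbb E_{\mathbb Q}\|K-\mathbb E_{\mathbb Q}K\|_F^2\le C\sum\eta_t^2=O(n^{-1/4}).$$

Fix $R$ so small that $C(R+R^2)\le\gamma$ in Lemma 3. Let $\mathcal E$ be the event that $\|K\|\le\|K_*\|+1$ and that $(K^\top u)^\perp$ meets $\mathcal B(w,R/2)$. Since $\|K^\top u\|\ge1$, we have $\mathbb Q(\mathcal E)=1-o(1)$ uniformly. The entropy inequality gives
$$-\log\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(\mathcal E)},\qquad \mathrm{KL}(\mathbb Q\|\mathbb P)\le B\sum_i\kappa_i\,n_{j+J+1-i}.$$
On $\mathcal E$ we have $r(FK)\ge c\,r(F)$. Apply Lemma 3 at time $\tau$ and Lemma 1 to $FK$. Given $K\in\mathcal E$, the run fails with probability at least $ce^{-\gamma/\eta_\tau}r(F)$. Averaging over $F$ with (4) proves (5).

Now average (5) over the admissible $j$. Since $\sum_jn_j\le n$, its first two terms sum to at most $(1+o(1))nB(V+2\gamma)/\ell$. Also $\sum_{j\le j_*}m_j\le(1+\gamma)\ell j_*^2/2+Cj_*$. Therefore
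$$-\log\pi\le(1+O(\gamma))\Big(\frac{nBV}{\ell j_*}+\frac{\Delta\ell j_*}{2}\Big)+C=(1+O(\gamma))L,$$
because $L^2=2nBV\Delta$. Let $\gamma\to0$. ∎

## C Proof of the Upper Bound in Theorem 1

Let $w'$ result from one step of size $\eta$ from $w$, using samples $x_1,\dots,x_B$ with sample covariance $A$. Write $y=v_1^\top w$ and $y'=v_1^\top w'$. Put $\bar\Sigma=\Sigma-\Delta v_1v_1^\top\preceq\lambda_2I$. Fix $0<\theta<\theta'<1$, and define
$$f(w)=\sqrt{\frac{\Delta}{\lambda_1}}\,\frac{y}{\sqrt{w^\top\bar\Sigma w}},\qquad \phi_0(w)=e^{-\theta BVy^2/\eta},\qquad \phi_1(w)=e^{-\theta'Bf(w)^2/\eta}.$$
Note that $f^2\ge Vy^2$. Throughout, $\eta$ is sufficiently small.

**Step 1: a global estimate.** We show that
$$\mathbb E\phi_0(w')\le\big(1-cy^2(1-y^2)+C\eta\big)\phi_0(w).\tag{6}$$
We have $\|w+\eta Aw\|^2\ge1+2\eta w^\top Aw$. Cauchy–Schwarz then gives $(u^\top w')^2\le(u^\top w)^2+\frac\eta2u^\top Au$ for every $u$. Summing over $u=v_2,\dots,v_d$,
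$$-BV\,\frac{y'^2-y^2}{\eta}\le\frac V2\sum_{i=1}^B\sum_{j\ge2}(v_j^\top x_i)^2.\tag{7}$$
Since $V<1/\lambda_2$, the exponential of the right side is integrable, even after multiplication by any polynomial in $\|A\|$.

The quotient $(y'^2-y^2)/\eta$ differs from $Y_0=2y(v_1-yw)^\top Aw$ by at most $\eta$ times such a polynomial. Letting $\eta\to0$ shows that (7) also holds with $Y_0$ in place of the quotient. Hence
$$\mathbb E\phi_0(w')/\phi_0(w)=\mathbb Ee^{-\theta BVY_0}+O(\eta).$$
Write $w=yv_1+\sqrt{1-y^2}\,u$ with $u\perp v_1$ a unit vector, and let $\lambda'=u^\top\Sigma u\le\lambda_2$. A Gaussian integral in the plane of $v_1$ and $u$ gives
$$\mathbb Ee^{-\theta BVY_0}=\Big(1+4\theta Vy^2(1-y^2)\big(\lambda_1-\lambda'-\theta V\lambda_1\lambda'\big)\Big)^{-B/2}.$$
Since $\lambda_1-\lambda'-\theta V\lambda_1\lambda'\ge(1-\theta)\Delta$, this proves (6).

**Step 2: an estimate near $y=0$.** We show that, for some $\rho>0$,
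$$\mathbb E\phi_1(w')\le\Big(1-\tfrac{\theta+\theta'}2\Delta\eta\Big)\phi_1(w)\qquad\text{if }|y|\le\rho.\tag{8}$$
The function $f$ is homogeneous of degree zero. With $g=\nabla f(w)$, we have $f(w')-f(w)=\eta g^\top Aw+O(\eta^2\|A\|^2)$ and $|f(w')-f(w)|\le C\eta\|A\|$. So $Y=(f(w')^2-f(w)^2)/\eta$ satisfies $Y\ge-C|y|\|A\|$. For small $\rho$, we may therefore expand the exponential under the expectation:
$$\mathbb Ee^{-\theta'BY}=1-2\theta'Bf\,g^\top\Sigma w+\big(2\theta'^2B^2f^2-\theta'B\eta\big)\mathbb E(g^\top Aw)^2+O(|y|^3+\eta|y|+\eta^2).$$
Differentiating $f$ gives
$$g^\top\Sigma w=f\cdot\Big(\lambda_1-\frac{w^\top\bar\Sigma\Sigma w}{w^\top\bar\Sigma w}\Big),\qquad \mathbb E(g^\top Aw)^2=\frac\Delta B+O(|y|).$$
Since $\bar\Sigma\Sigma\preceq\lambda_2\Sigma$, we have $f\,g^\top\Sigma w\ge\Delta f^2-O(y^4)$. Thus
$$\mathbb Ee^{-\theta'BY}\le1-2\theta'(1-\theta')B\Delta f^2-\theta'\Delta\eta+O(|y|^3+\eta|y|+\eta^2),$$
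which proves (8).

**Step 3: combining the estimates.** For a large constant $K$, the function $\Phi_\eta=\phi_0+K\phi_1$ satisfies
$$\mathbb E\Phi_\eta(w')\le(1-\theta\Delta\eta)\Phi_\eta(w)+Ce^{-\theta BV/\eta}.\tag{9}$$
To see this, choose $K_0$ so that the factor in (6) is at most $1-2\Delta\eta$ whenever $\min(y^2,1-y^2)\ge K_0\eta$. There are three regions.

- If $y^2<K_0\eta$, then $\phi_0\le1$ and $\phi_1\ge c$. For large $K$, the slack in (8) covers the $O(\eta)$ excess of $\phi_0$.
- If $K_0\eta\le y^2\le\rho^2$, both terms contract fast enough.
- If $y^2>\rho^2$, use $f^2\ge Vy^2$ and (6) with $\theta'$ in place of $\theta$. This gives $\mathbb E\phi_1(w')\le e^{-c/\eta}\phi_0(w)$. Then (9) follows from (6) if $1-y^2\ge K_0\eta$. Otherwise it follows from $\phi_0(w)\le Ce^{-\theta BV/\eta}$.

**Step 4: the first phase.** Let $N=n-\lceil n^{4/5}\rceil$. Apart from boundedly many initial times, (3) gives $BV/\eta_t=L_t$ for $t\le N$. It also gives $\Delta\sum_{t<i\le N}\eta_i\ge L_N-L_t-C$.

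The function $\Phi_\eta$ is at most $1+K$ and decreases pointwise as $\eta$ decreases. Iterating (9) gives $\mathbb E\Phi_{\eta_N}(w_N)\le Cne^{-\theta L_N}$. So for fixed $\gamma\in(0,1-\varepsilon)$, with $y_t=v_1^\top w_t$,
$$\mathbb P(y_N^2<\gamma)\le Cn\,e^{-\theta(1-\gamma)L_N}.\tag{10}$$

**Step 5: the second phase.** Now $\eta=n^{-3/4}$. Write $a=\theta BV/\eta$, so that $\phi_0=e^{-ay^2}$. Start from $y_N^2\ge\gamma$, and stop if $y^2$ falls below $\gamma/2$.

On $\gamma/2\le y^2\le1-\varepsilon/2$, the factor in (6) is at most $1-c$. For larger $y^2$, we have $\mathbb E\phi_0(w')\le2e^{-a(1-\varepsilon/2)}$. Hence
$$\mathbb E\big[\phi_0(w_{N+t});\ \text{not stopped before }N+t\big]\le(1-c)^te^{-a\gamma}+Ce^{-a(1-\varepsilon/2)}.$$
By Markov's inequality, the probability of stopping is at most $Cne^{-a\gamma/2}$. The probability of failing without stopping is at most $e^a(1-c)^{n^{4/5}}+Ce^{-a\varepsilon/2}$. Both are $e^{-\Omega(n^{3/4})}$.

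Combine this with (10) and $L_N/L_n\to1$. The schedule does not depend on $\theta$ or $\gamma$, so we may let $\theta\to1$ and $\gamma\to0$. ∎

## D Proof of Theorem 2

Write $v=v_1$, $G_t=BA_t$ and $S_t=BtM_t$, so that $S_t=[S_{t-1}+G_t]_k$. Let $S_t=Q_t\Lambda_tQ_t^\top$ be its rank-$k$ eigendecomposition. Put
$$P_t=Q_tQ_t^\top,\qquad p_t=P_tv,\qquad \Psi_t=v^\top S_tv=Bt\,p_t^\top M_tp_t.$$
A superscript $+$ denotes the pseudoinverse.

**Step 1: regular paths.** Let $h=Q_t^\top x$, where $x$ is a sample of block $t+1$. By interlacing, the eigenvalues in $\Lambda_{t+1}$ dominate those of $\Lambda_t+hh^\top$. Given the past, $h$ is Gaussian with covariance between $\lambda_dI$ and $\lambda_1I$. Hence $\mathbb Ee^{-hh^\top}\preceq e^{-2c_0}I$ for some $c_0\in(0,\lambda_d/2]$. The Golden–Thompson inequality, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$, gives
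$$\mathbb E[\operatorname{tr}e^{-\Lambda_{t+1}}\mid\text{past}]\le e^{-2c_0}\operatorname{tr}e^{-\Lambda_t}.\tag{11}$$

Call a large time $t_0$ a *regular start* if $S_{t_0}\preceq Bt_0\Sigma+t_0^{2/3}I$ and $\operatorname{tr}e^{-\Lambda_{t_0}}\le e^{-c_0t_0}$. Call a later time $t$ *regular* if $\|G_t\|\le t^{1/10}$, if $\Lambda_t\succeq(c_0t/2)I$, and if both martingales
$$\sum_{t_0<i\le t}(G_i-B\Sigma),\qquad\sum_{t_0<i\le t}P_{i-1}^\perp(G_i-B\Sigma)P_{i-1}^\perp$$
have norm at most $t^{2/3}$.

Use (11), the bound $S_{t_0}\preceq BI+\sum_{i\le t_0}G_i$, and Bernstein's inequality for martingales with subexponential increments. The start is irregular with probability at most $Ce^{-t_0^c}$. Given any regular start, time $t$ is irregular with probability at most $Ce^{-t^c}$. The constants here and below do not depend on $t_0$.

While the path is regular, $S_t\preceq S_{t_0}+\sum_{t_0<i\le t}G_i$ gives
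$$cP_t\preceq M_t\preceq P_t\Sigma P_t+Ct^{-1/3}P_t.\tag{12}$$

**Step 2: one update.** Drop the subscript $t$. Assume (12), and let $G=G_{t+1}$ satisfy $\|G\|\le(t+1)^{1/10}$.

The discarded eigenspace of $S+G$ is the graph, over $\ker S$, of a map $-S^+GP^\perp+O(\|G\|^2/t^2)$. In these graph coordinates, the quadratic form $S+G$ equals $P^\perp(G-GS^+G)P^\perp+O(\|G\|^3/t^2)$. Subtracting the discarded part and writing $P^\perp v=v-p$ gives
$$S_{t+1}-S_t=G-P^\perp GP^\perp+O(\|G\|^2/t),\tag{13}$$
$$\Psi_{t+1}-\Psi_t=2v^\top Gp-p^\top Gp+v^\top GS^+Gv+O\big(\|p\|\|G\|^2/t+\|G\|^3/t^2\big).\tag{14}$$
Define $\bar M_{t_0}=M_{t_0}$ and
$$\bar M_{t+1}=\bar M_t+\frac{\Sigma-P_t^\perp\Sigma P_t^\perp-\bar M_t}{t+1}.\tag{15}$$
Summing (13) shows that $\|M_t-\bar M_t\|\le Ct^{-1/3}$ while the path is regular.

**Step 3: an exponential process.** Gaussian moment identities give
$$\begin{aligned}
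\mathbb E\,v^\top Gp&=B\lambda_1\|p\|^2,\\
\mathbb E(v^\top Gp)^2&=B\lambda_1p^\top\Sigma p+O(\|p\|^4),\\
\mathbb E\,v^\top GS^+Gv&=\lambda_1\operatorname{tr}(M^+\Sigma)/t+O(\|p\|^2/t).
\end{aligned}$$
Suppose $\|p\|\le\rho$, where $\rho$ is small and $t_0$ is large in terms of $\rho$. Let $\mathbb E_t'$ denote conditional expectation restricted to the event $\|G\|\le(t+1)^{1/10}$.

On this event, (14) gives $|\Psi_{t+1}-\Psi_t|\le C\rho\|G\|$, so the exponential below can be expanded under the expectation. For $c/t\le\beta\le C$ and $b=2\lambda_1\beta$,
$$\log\mathbb E_t'e^{-\beta(\Psi_{t+1}-\Psi_t)}=-\beta B\big(2\lambda_1\|p\|^2-(1+b)p^\top\Sigma p\big)-\frac b{2t}\operatorname{tr}(M^+\Sigma)+O\big(\beta\rho(\|p\|^2+1/t)\big).\tag{16}$$

Take a horizon $N$ and parameters $a>1$, $\zeta\in[0,1)$ and $k'>0$. For $t_0\le t\le N$, define
$$b_t=\frac a{1+N^{1-\zeta}(t/N)^a},\qquad\beta_t=\frac{b_t}{2\lambda_1},\qquad\Gamma_t=\frac{k'}2\sum_{i=t_0}^{t-1}\frac{b_{i+1}}i,\qquad\Phi_t=e^{\Gamma_t-\beta_t\Psi_t}.$$
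Then $tb_t\ge t^\zeta/2$ and $b_t/b_{t+1}=1+(a-b_{t+1})/t+O(t^{-2})$. If $t_0^a\le N^{a-1}$, comparison with an integral gives
$$\Gamma_N=\tfrac{k'}2\big((a-1+\zeta)\log N-a\log t_0\big)+O(1).\tag{17}$$
Apply (16) with $b=b_{t+1}$ and $\beta=\beta_{t+1}$:
$$\begin{aligned}\log\mathbb E_t'\frac{\Phi_{t+1}}{\Phi_t}={}&-\beta B\big(2\lambda_1\|p\|^2-(1+b)p^\top\Sigma p-(a-b)p^\top Mp\big)\\&+\frac b{2t}\big(k'-\operatorname{tr}(M^+\Sigma)\big)+O\big(\beta\rho(\|p\|^2+1/t)\big).\end{aligned}\tag{18}$$

Say that the path is *alive* at $t$ if it has been regular with $\|p_i\|\le\rho$ for all $t_0\le i\le t$. Put $H=Q_t^\top\Sigma Q_t$, with eigenvalues $\lambda_i(H)$ in decreasing order. On a live path, interlacing for $\Sigma-\lambda_1vv^\top$ and (12) give
$$\lambda_i(H)\le\lambda_{i+1}+O(\rho),\qquad\Lambda_t/(Bt)\preceq H+O(\rho)I.\tag{19}$$
In the remaining steps, fix a small $\gamma>0$ and then a much smaller $\rho$.

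**Step 4: the upper bound.** Take
$$t_0=\lceil n^\gamma\rceil,\quad N=\lfloor n^{1-\gamma}\rfloor,\quad a=2\lambda_1/\lambda_2-1-\gamma,\quad\zeta=0,\quad k'=k-\gamma.$$
By (19), both $p^\top\Sigma p$ and $p^\top Mp$ are at most $(\lambda_2+O(\rho))\|p\|^2$, and $\operatorname{tr}(M^+\Sigma)\ge k-O(\rho)$. So (18) is nonpositive, and $\Phi_t\mathbf 1\{\text{alive at }t\}$ is a supermartingale.

We have $\Phi_{t_0}\le1$, and $\beta_N\Psi_N\le C$ on a live path. By (17),
$$\mathbb P(\text{alive at }N)\le Ce^{-\Gamma_N}\le n^{-k(\lambda_1/\lambda_2-1)+O(\gamma)}.$$
An irregularity in $[t_0,n]$ has superpolynomially small probability. It remains to show that a regular path succeeds if $\|p_t\|>\rho$ for some $t\in[t_0,N]$.

At such a time, $\psi_t=v^\top M_tv\ge c\rho^2$. By (15), the increment of $v^\top\bar M_tv$ is $(f_t+o(1))/(t+1)$, where
$$f_t=2\lambda_1\|p\|^2-p^\top\Sigma p-\psi_t.$$
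Since $v^\top p=\|p\|^2$, we have $\lambda_1\|p\|^2-p^\top\Sigma p\ge\Delta\|p\|^2(1-\|p\|^2)$. Also $\psi_t\le p^\top\Sigma p+o(1)$ by (12). Therefore
$$f_t\ge2\Delta\|p\|^2(1-\|p\|^2)-o(1),\qquad f_t\ge\lambda_1\|p\|^2-\psi_t.$$
Fix a small $\omega>0$, and suppose $\omega\le\psi_t\le\lambda_1-\omega$. Then $\|p\|^2\ge c\omega$. If $\|p\|^2\le1-\omega/(2\lambda_1)$, the first inequality gives $f_t\ge c_\omega>0$. Otherwise the second one does.

The increments are $O(1/t)$, and $\sum_{N\le t<n}1/t\to\infty$. It follows that $\psi_n\ge\lambda_1-2\omega$ for large $n$. By (12), the two largest eigenvalues of $M_n$ are at most $\lambda_1+o(1)$ and $\lambda_2+o(1)$. Its top eigenvector thus has squared sine error at most $2\omega/\Delta+o(1)$, which is below $\varepsilon$ for small $\omega$.

**Step 5: the lower bound.** Let $t_0$ be a large constant, and put $S_*=Bt_0\sum_{i=2}^{k+1}\lambda_iv_iv_i^\top$. With positive probability, $\|G_i-Bt_0\lambda_iv_iv_i^\top\|\le1$ for $2\le i\le k+1$, and all other blocks up to $t_0$ have total trace at most $1$. Condition on any history in this event.

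Every matrix truncated up to time $t_0$ is $\preceq S_*+CI$. So the truncation at time $i\ge2$ discards trace at most $C$. It also discards at most $\operatorname{tr}G_i$, because $\operatorname{tr}S_i\ge\operatorname{tr}S_{i-1}$. Hence $\operatorname{tr}S_{t_0}\ge\operatorname{tr}S_*-C$, and therefore $\|S_{t_0}-S_*\|\le C$. In particular, the start is regular, $\|p_{t_0}\|\le\rho$ and $\Psi_{t_0}\le C$.

By (12) and (15), $\operatorname{tr}\bar M_{t+1}\ge\operatorname{tr}\bar M_t-Ct^{-4/3}$. A live path therefore satisfies $\operatorname{tr}M_t\ge\lambda_2+\dots+\lambda_{k+1}-\rho$. Together with (19), this forces
$$\|H-\Lambda_t/(Bt)\|=O(\rho),\qquad\lambda_i(H)=\lambda_{i+1}+O(\rho).$$
Thus $p^\top\Sigma p$ and $p^\top Mp$ are at least $(\lambda_{k+1}-O(\rho))\|p\|^2$, and $\operatorname{tr}(M^+\Sigma)\le k+O(\rho)$. Take
$$N=n,\quad a=2\lambda_1/\lambda_{k+1}-1+\gamma,\quad\zeta=\gamma,\quad k'=k+\gamma.$$
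Now (18) is nonnegative. So $\mathbb E[\Phi_t;\text{ alive at }t]$ can decrease only through paths that stop being alive.

Always $\Phi_t\le e^{\Gamma_t}\le t^C$, so an irregularity at time $t$ removes at most $Ct^Ce^{-t^c}$. If time $t$ is regular but $\|p_t\|>\rho$, then $\beta_t\Psi_t\ge c\rho^2t^\gamma$, and the loss is at most $t^Ce^{-c\rho^2t^\gamma}$. The sum of these losses over $t>t_0$ tends to zero as $t_0\to\infty$, uniformly in $n$. On the other hand, $\Phi_{t_0}\ge c$ uniformly in $t_0$.

For a large fixed $t_0$ we obtain $\mathbb E[\Phi_n;\text{ alive at }n]\ge c/2$. The conditioning event has probability independent of $n$, so (17) gives
$$\mathbb P(\text{alive at }n)\ge c'e^{-\Gamma_n}\ge n^{-k(\lambda_1/\lambda_{k+1}-1)-O(\gamma)}.$$
On this event, every nonzero vector in the range of $M_n$ has squared sine error at least $1-\rho^2>\varepsilon$. Letting $\gamma\to0$ in Steps 4 and 5 completes the proof. ∎
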